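# On the Expressive Power of Unknown Atoms: Compiling Boolean Formulae into Conditional Effects over Partial States

Claude

*Autonomous unpublished manuscript*

## Abstract

Nebel (2000) proved that Boolean formulae cannot be compiled into conditional effects with linear plan growth, even if states may be partially specified. This result is based on one of three semantics he describes for conditional effects on partial states. We determine how far it extends. Under the alternative that forgets uncertain atoms, his whole classification remains valid. Under the *liberal* alternative, which accepts a step whenever its result is again a set of literals, and under the *conformant* semantics, the result fails: formulae can be compiled into conditional effects with literal conditions in polynomial time, at the cost of one additional plan step.

These schemes use initially unknown atoms, and we prove unconditional lower bounds on their number. For STRIPS domains of size $N$ with Boolean preconditions, and for linear plan growth, $N$ unknown atoms are necessary and sufficient under the conformant semantics, up to polylogarithmic factors. Under the liberal semantics the corresponding number is $\sqrt N$ if formulae may contain equivalences, and it lies between $N^{1/3}$ and $\sqrt N$ otherwise. We also settle Nebel's four conjectures on the alternative semantics, two of them under the assumption that the polynomial hierarchy does not collapse.

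## 1. Introduction

Compilation schemes (Nebel, 2000) are the usual tool for deciding whether a feature of a planning language adds expressive power. They have been applied to axioms (Thiébaux, Hoffmann, & Nebel, 2005) and to numeric variables (Gigante & Scala, 2023), and they guide the design of practical translations (Gerevini, Percassi, & Scala, 2024). Two of Nebel's findings concern conditional effects as a *target* language. Boolean formulae cannot be compiled into them if plans may grow only linearly. Further, partial state specifications do not help, because they can be compiled away themselves as long as all conditions are literals.

These findings rest on a convention. When the available knowledge does not determine which effects of an operator are active, Nebel declares the step illegal. He describes two alternatives, which we call the *forgetting* and the *liberal* semantics, and he expects them to change the results slightly. In Sections 4.2 and 6.1 of his paper he makes four conjectures:

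1. Under the forgetting semantics, partial states cannot be removed from STRIPS with conditional effects while preserving plan size exactly.
2. Under the liberal semantics, they cannot be removed even with polynomial plan growth.
3. Under the liberal semantics, conditional effects can be removed from the most general formalism with polynomial plan growth.
4. Under the forgetting semantics, this is impossible.

To our knowledge, the classification has not been worked out for these alternatives, nor for the conformant semantics that has since become standard.

We show that the forgetting semantics leaves the classification unchanged, so that conjectures 1 and 4 are false. The other two semantics overturn it. Under each of them, the most general formalism can be compiled into conditional effects with literal conditions, and plans grow by a single step. Under the liberal semantics, negative conditions can no longer be compiled away with linear plan growth. Moreover, unless the polynomial hierarchy collapses, conjecture 2 is true and conjecture 3 is false.

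Our schemes leave some auxiliary atoms unknown in the initial state. This raises the question of how much ignorance it takes to circumvent Nebel's impossibility theorem. For STRIPS domains of size $N$ with Boolean preconditions we obtain bounds that match up to polylogarithmic factors: $N$ unknown atoms under the conformant semantics, and $\sqrt N$ under the liberal semantics if $\leftrightarrow$ is a connective. Without $\leftrightarrow$, our lower bound for the liberal semantics is only $N^{1/3}$.

Several ingredients are known. The scheme refuting conjecture 1 is essentially the translation $K_0$ of Palacios and Geffner (2009). Unknown atoms act as universal quantifiers in hardness proofs for conformant planning (Baral, Kreinovich, & Trejo, 2000), and surjectivity of general circuits is $\Pi_2^p$-complete (Birget, 2011). Cutting a computation at guessed configurations goes back at least to Nepomnjaščiĭ (1970), and interleaving computations in a pipeline is a standard hardware technique (Leiserson & Saxe, 1991). What has to be added is a way of checking plans of unbounded length with a fixed supply of unknown atoms and no extra steps along the way.

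Section 2 defines the four semantics, and Section 3 deals with the forgetting semantics. Section 4 contains the two main compilation schemes, and Section 5 the separation results for the liberal semantics. In Section 6 we bound the number of unknown atoms. Section 7 discusses the results.

## 2. Planning with Partial States

### 2.1 Four Semantics

A **domain structure** $\Xi=\langle\Sigma,\mathbf O\rangle$ consists of finitely many atoms and operators. Its **size** is the number of symbols in it. An **operator** $o$ has a precondition $pre(o)$ and a set of **rules** $\Gamma\Rightarrow L$, where $\Gamma$ is a set of formulae over $\wedge,\vee,\neg$ and $L$ is a set of literals or constants.

For a state $s$, let $A(s,o)$ be the union of all $L$ with $s\models\Gamma$. If $s\models pre(o)$ and $A(s,o)$ is consistent, then $\theta_o(s)$ is obtained from $s$ by making $A(s,o)$ true. Otherwise $\theta_o(s)$ is undefined. For a sequence $\Delta$ of operators, $\theta_\Delta$ is the composition of these functions, and $\Delta_j$ is the prefix of length $j$.

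A **specification** $S$ is a consistent set of literals. Atoms not mentioned in $S$ are **unknown**, and $\dim S$ is their number. Sets of states of the form $Mod(S)$ are called **cubes**. For a nonempty set $X$ of states, the following are clearly equivalent:

- $X$ is a cube.
- $|X|=2^d$, where $d$ is the number of atoms that are not constant on $X$.
- For all $s,s'\in X$ and all atoms $q$, giving $q$ in $s$ the value it has in $s'$ yields a member of $X$. We call this the **exchange property**.

Let $A(S,o)$ be the union of all $L$ with $S\models\Gamma$, and let $P(S,o)=\bigcup_{s\models S}A(s,o)$. Nebel's three semantics define when $o$ is **legal** in $S$ and what its result is.

**Strict (str):** $S\models pre(o)$, and $A(S,o)=P(S,o)$ is consistent. The result is $(S-\neg A(S,o))\cup A(S,o)$. Nebel's theorems use this semantics.

**Forgetting (for):** $S\models pre(o)$, and $P(S,o)$ is consistent. The result is $(S-\neg P(S,o))\cup A(S,o)$.

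**Liberal (lib):** $\theta_o$ is defined on all of $Mod(S)$, and the image is a cube $Mod(S')$. The result is $S'$.

An **instance** is a triple $\langle\Xi,\mathbf I,\mathbf G\rangle$ with specifications $\mathbf I$ and $\mathbf G$. A sequence of operators is a **plan** if all its steps are legal, starting from $\mathbf I$, and the final result contains $\mathbf G$. The fourth semantics is defined directly on sequences.

**Conformant (con):** $\Delta$ is a plan if $\theta_\Delta(s)$ is defined and satisfies $\mathbf G$ for every $s\models\mathbf I$.

Thus, a liberal plan is a conformant plan all of whose prefixes map $Mod(\mathbf I)$ onto cubes.

**Example 1** *Let $\Sigma=\{p,q\}$ and $S=\{\neg q\}$. An operator with the rules $p\Rightarrow q$ and $\neg p\Rightarrow q$ is illegal under the strict semantics. Its result is $\emptyset$ under the forgetting semantics and $\{q\}$ under the liberal semantics. If the second rule is dropped, the image consists of the two states with $p=q$. The step is then illegal under the liberal semantics, but it may occur in a conformant plan.*

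As in Nebel's paper, $\mathcal S$ is basic STRIPS. Subscripts indicate that conditions may be literals ($\mathcal L$) or Boolean formulae ($\mathcal B$), that initial specifications may be incomplete ($\mathcal I$), and that effects may be conditional ($\mathcal C$). Of the resulting twelve formalisms, only $\mathcal S_{\mathcal{IC}}$, $\mathcal S_{\mathcal{LIC}}$ and $\mathcal S_{\mathcal{BIC}}$ depend on the semantics, which we write as a superscript.

### 2.2 Compilation Schemes

A **compilation scheme** maps an instance $\langle\Xi,\mathbf I,\mathbf G\rangle$ to

$$\langle f_\xi(\Xi),\ f_i(\Xi)\cup t_i(\Sigma,\mathbf I),\ f_g(\Xi)\cup t_g(\Sigma,\mathbf G)\rangle$$

such that the new instance has a plan iff the old one does. The results of $f_\xi,f_i,f_g$ must have polynomial size. The translations $t_i,t_g$ must be computable in polynomial time and **modular**, which means that $t(\Sigma,S)$ is the union of the sets $t(\{p\},S\cap\{p,\neg p\})$ for $p\in\Sigma$.

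Suppose that for every source plan with $T$ steps there is a target plan with $T+O(1)$ steps, with $O(T+1)$ steps, or with a number of steps polynomial in $T$ and the instance size. We then say that plan size is preserved **exactly**, **linearly**, or **polynomially**, and write $\preceq^1$, $\preceq^c$, or $\preceq^p$. A subscript $p$ means that the scheme is computable in polynomial time. These relations are transitive (Nebel, 2000, Proposition 4). Table 1 previews our results.

| Source → target | strict (Nebel) | forgetting | liberal | conformant |
|---|---|---|---|---|
| $\mathcal S_{\mathcal B}\to\mathcal S_{\mathcal{LIC}}$ | $\not\preceq^c$ | $\not\preceq^c$ | $\preceq^1_p$ (Cor. 5) | $\preceq^1_p$ (Cor. 5) |
| $\mathcal S_{\mathcal{BIC}}\to\mathcal S_{\mathcal{LIC}}$ | $\not\preceq^p$ † | $\not\preceq^p$ † | $\preceq^1_p$ (Thm. 3) | $\preceq^1_p$ (Thm. 4) |
| $\mathcal S_{\mathcal{LIC}}\to\mathcal S_{\mathcal{IC}}$ | $\preceq^1_p$ | $\preceq^1_p$ | $\not\preceq^c$ (Cor. 9) | $\preceq^1_p$ (Thm. 4) |
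| $\mathcal S_{\mathcal{LIC}}\to\mathcal S_{\mathcal{LC}}$ | $\preceq^1_p$ | $\preceq^1_p$ | $\not\preceq^p$ † (Cor. 5) | $\not\preceq^p$ † (Cor. 5) |
| $\mathcal S_{\mathcal{BIC}}\to\mathcal S_{\mathcal{BI}}$ | $\preceq^p_p$ | $\preceq^p_p$ | $\not\preceq^p$ † (Thm. 6) | not treated |

Table 1: Compilability under the four semantics. The forgetting column follows from Theorem 1. Entries marked † assume that the polynomial hierarchy does not collapse.

We use three conventions in our constructions.

- The **code** of a specification $S$ consists of $2|\Sigma|$ atoms $k_l$, one per literal, with $k_l$ true iff $l\in S$. The map from $S$ to its code is modular.
- If both $\varphi$ and $\neg\varphi$ have DNFs of polynomial size, the **assignment** $q:=\varphi$ stands for the rules $\Gamma\Rightarrow q$ and $\Gamma'\Rightarrow\neg q$, where $\Gamma$ and $\Gamma'$ range over the terms of the two DNFs.
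- By introducing one variable per gate, a polynomial-time predicate can be written as $\forall u\,D$ with $D$ in DNF, and as $\exists u\,D'$ with $D'$ in CNF. For given input lengths, these formulae can be built in polynomial time.

## 3. The Forgetting Semantics Preserves the Classification

With literal conditions, it can be read off the code of $S$ whether a rule is potentially active. With Boolean conditions, this is an NP question, and $\mathcal S_{\mathcal{BI}}$ can verify both answers to it.

**Theorem 1** *$\mathcal S^{\rm for}_{\mathcal{LIC}}\preceq^1_p\mathcal S_{\mathcal{LC}}$ and $\mathcal S^{\rm for}_{\mathcal{BIC}}\preceq^p_p\mathcal S_{\mathcal{BI}}$.*

**Proof.** For the first claim, we may assume that every rule has a consistent condition and a single effect. The target works on codes, and literals $l$ in preconditions and goals become $k_l$. Let $\Box\Gamma=\{k_m\mid m\in\Gamma\}$ and $\Diamond\Gamma=\{\neg k_{\neg m}\mid m\in\Gamma\}$. These sets say that $\Gamma$ is entailed by $S$ and that it is consistent with $S$, respectively.

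A rule $\Gamma\Rightarrow l$ becomes $\Box\Gamma\Rightarrow k_l$ and $\Diamond\Gamma\Rightarrow\neg k_{\neg l}$. We add $\Diamond\Gamma\cup\Diamond\Gamma'\Rightarrow\bot$ for any two rules with complementary effects, and $\Diamond\Gamma\Rightarrow\bot$ for any rule with effect $\bot$. If $P(S,o)$ is inconsistent, one of the added rules fires. Otherwise there is no conflict, and the new state is the code of $(S-\neg P(S,o))\cup A(S,o)$.

For the second claim, consider the relation "$S'=S$, or $S'$ is the result of some operator that is legal in $S$." It is decidable in polynomial time with an NP oracle, so on codes it can be written as $\exists c\,\forall u\,D(z,z',c,u)$. The target has two registers for codes, a flag saying which register is current, a register $c$, and atoms $u$ that remain unknown forever. There are operators that set any bit of $c$ or of the non-current register to either value. For each value of the flag, a further operator switches the flag under the precondition $D(\text{current},\text{other},c,u)$.

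Initially the first register is current and holds the code of $\mathbf I$. The goal requires that it is current and contains $\mathbf G$. The current register always holds a reachable specification, and each source step takes polynomially many target steps. The option $S'=S$ allows us to finish in the first register. ■

Hence $\mathcal S^{\rm for}_{\mathcal{IC}}$ and $\mathcal S^{\rm for}_{\mathcal{LIC}}$ are equivalent to $\mathcal S_{\mathcal C}$, like their strict counterparts. All of Nebel's negative results with source $\mathcal S_{\mathcal{BIC}}$ are inherited from $\mathcal S_{\mathcal{BI}}$ or $\mathcal S_{\mathcal C}$. His classification therefore holds verbatim under the forgetting semantics.

## 4. Compiling Boolean Formulae into Conditional Effects

### 4.1 Tests and Queries

Under the liberal semantics, the legality of a step can express a quantified formula. In the following lemma, $z$ is a tuple of known atoms, and the **pool** is a set of unknown atoms used only by the rules in question.

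**Lemma 2** *Let $D,D_1,\dots,D_k$ be DNFs. The following sets of rules have literal conditions, never conflict, and can be built in polynomial time.*

*(a) A **test** with a pool of $|y|+|w|+k+1$ atoms. Its image is a cube iff $\forall y\,\exists w\,\bigwedge_iD_i(z,y,w)$. If this holds and $w$ is empty, all pool atoms are unknown again afterwards.*

*(b) A **query** with a pool of $|y|$ atoms and an initially false answer atom $g$. Its image is always a cube, and $g$ is true throughout the image iff $\forall y\,D(z,y)$.*

**Proof.** (a) The pool consists of $y$, $w$ and new atoms $y_0,a_1,\dots,a_k$. The rules make all atoms of $w$ false. In addition, for each $i$ and each term $\Gamma$ of $y_0\vee D_i$, we have

$$a_i\Rightarrow\neg a_i,\qquad\{\neg a_i\}\cup\Gamma\Rightarrow a_i.$$

The new value of $a_i$ is $\neg a_i\wedge(y_0\vee D_i)$. Ignoring $w$, the image is therefore

$$\{(y_0,y,a)\mid\exists w\ \forall i:\ a_i\le y_0\vee D_i(z,y,w)\}.$$

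It contains all tuples with $y_0=1$ and all tuples with $a=0$. So no coordinate is constant, and the image is a cube iff it contains all tuples. Since it is downward closed in $a$, this happens iff it contains $(0,y,1\dots1)$ for every $y$. This is the stated condition.

(b) Use $\Gamma\Rightarrow g$ for each term $\Gamma$ of $D$, and make all atoms of $y$ false. Only $g$ can vary in the image. ■

Several tests and queries with disjoint pools may be put into one operator, together with assignments among known atoms. The image is then the product of the individual images, which is a cube iff every factor is one.

Note that a pool can be reused after a test of a coNP predicate, whereas a $\Pi_2^p$ test or a query uses it up. Pools cannot be refilled, because an image is never larger than its preimage.

### 4.2 The Liberal Semantics

We have to handle plans of any length with a fixed number of pools. The idea is to record the source plan in blocks without executing it. Each target operator also supplies one bit of the specification claimed to hold at the end of the block, and the last operator of the block tests this claim. In general this is a $\Pi_2^p$ test. However, the source is subject to the same limitation as the target: its dimension can drop only $|\Sigma|$ times. For all other blocks, a coNP test will suffice.

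**Theorem 3** *$\mathcal S^{\rm lib}_{\mathcal{BIC}}\preceq^1_p\mathcal S^{\rm lib}_{\mathcal{LIC}}$. Plans with $T$ steps become plans with $T+1$ steps.*

**Proof.** Let $n=|\Sigma|\ge1$ and $B=2n$. For a specification $S$ and a sequence $\Delta$ of at most $B$ operators, let $X_j=\theta_{\Delta_j}(Mod(S))$. We use four predicates.

- $Legal(S,\Delta)$ says that $\theta_\Delta$ is defined on $Mod(S)$ and that all $X_j$ are cubes. By the exchange property, it is in $\Pi_2^p$.
- $Step(S,\Delta,S')$ says in addition that $S'$ is consistent and $X_{|\Delta|}=Mod(S')$. It is in $\Pi_2^p$ as well.
- $Step^=(S,\Delta,S')$ says that $Step(S,\Delta,S')$ holds and $\dim S'=\dim S$.
- $Holds_l(S,\Delta)$ says that all states in $X_{|\Delta|}$ satisfy the literal $l$. It is in coNP.

We claim that $Step^=$ is in coNP. Let $S'$ be consistent with $\dim S'=\dim S=d$. Then $Step^=$ is equivalent to the conjunction of two conditions:

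1. $\theta_\Delta$ is defined and injective on $Mod(S)$ and maps it into $Mod(S')$.
2. For each $j$, at most $d$ atoms are non-constant on $X_j$.

Indeed, condition 1 gives $|X_j|=2^d$ for all $j$ and $X_{|\Delta|}=Mod(S')$, and condition 2 then makes each $X_j$ a cube. Conversely, if $Step^=$ holds, then $|X_{|\Delta|}|=|Mod(S)|$. So $\theta_\Delta$ is injective and every $X_j$ is a cube with $2^d$ elements. A violation of either condition is witnessed by polynomially many models of $S$, which proves the claim.

The target has the following *control atoms*, which are always known:

- a current register holding the code of a specification $S$;
- a buffer of $B-1$ bits and a log of $B-1$ operator names;
- one atom for each position $1,\dots,B$;
- flags $used_1,\dots,used_n$ and an atom $g$.

It also has disjoint pools $U_0,\dots,U_{n+1}$, and for each literal $l$ a pool $V_l$ with an answer atom $g_l$. Each pool is large enough for all tests or queries run on it. For $o\in\mathbf O$ and $b\in\{0,1\}$, the operators are as follows.

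- For $j<B$, the operator $[o,b,j]$ requires position $j$. It writes $o$ and $b$ into the $j$th cells of the log and the buffer, and it moves to position $j+1$.
- For $0\le\tau\le n$, the operator $[o,b,B,\tau]$ requires position $B$. Let $\Delta$ be the log followed by $o$, and let $S'$ be coded by the buffer followed by $b$. If $\tau=0$, the operator tests $Step^=(S,\Delta,S')$ on $U_0$. Otherwise it requires $\neg used_\tau$, sets $used_\tau$, and tests $Step(S,\Delta,S')$ on $U_\tau$. In both cases it copies $S'$ to the current register and returns to position 1.
- For $j\le B$, the operator $end_j$ requires position $j$. Let $\Delta$ consist of the first $j-1$ log entries. The operator tests $Legal(S,\Delta)$ on $U_{n+1}$ and queries each $Holds_l(S,\Delta)$ on $V_l$. It sets $g$ and deletes the position atom, so that no operator can follow.

Initially the current register holds the code of $\mathbf I$, the position is 1, the pools are unknown, and all other atoms are false. The goal is $\{g\}\cup\{g_l\mid l\in\mathbf G\}$. The translations are modular, and the construction takes polynomial time.

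Every test and query finds its pool unknown. For $U_0$ this follows from Lemma 2(a), and every other pool is used at most once. By induction, after each complete block of a legal target sequence, the source operators named so far form a legal sequence whose result is in the current register. A target plan must finish with some $end_j$, which checks the remaining operators and the goal. So it names a source plan.

Conversely, cut a source plan into blocks of length $B$ and a shorter, possibly empty, remainder. In each complete block, let the bits $b$ spell the code of the result. Use $\tau=0$ if the dimension is unchanged, and an unused $\tau\ge1$ otherwise. The dimension never increases, so the second case occurs at most $n$ times. Logging the remainder and appending $end_j$ yields a target plan with $T+1$ steps. ■

### 4.3 The Conformant Semantics

A conformant plan cannot spell out its intermediate states, since these differ between the possible initial states. We therefore let unknown atoms hold the intermediate states, and we disregard the worlds in which they are wrong. The segments between these states can then be simulated in an interleaved fashion, which leaves enough time to evaluate the formulae.

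**Theorem 4** *$\mathcal S^{\rm con}_{\mathcal{BIC}}\preceq^1_p\mathcal S^{\rm con}_{\mathcal{IC}}$. Plans with $T$ steps become plans with $T+2$ steps, and with $T+1$ steps if the target is $\mathcal S^{\rm con}_{\mathcal{LIC}}$.*

**Proof.** Extend states by an error bit, which is set when a transition is undefined and is never reset. The functions $\theta_o$ become total. Take a polynomial-size circuit that computes $\theta_o(s)$ from $s$ and the name of $o$. By inserting copy gates, we may assume that it has layers $0,\dots,B$, that layer 0 is the input and layer $B$ the output, and that each gate reads at most two nodes of the preceding layer.

The target has one atom for each gate in layers $1,\dots,B$, and it has registers $c_1,\dots,c_B$ for extended states. The register $c_1$ consists of the source atoms, initialized by $\mathbf I$, and a false error bit. The registers $c_2,\dots,c_B$ are unknown. No register is ever changed. A counter with $2B$ values records the number of steps made, exactly if it is below $B$ and modulo $B$ otherwise.

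For each $o\in\mathbf O$ there is an operator $\hat o$. It advances the counter and recomputes every layer $i\ge2$ from the old values of layer $i-1$. It computes layer 1 from the name of $o$ and an extended state. In step $t\le B$ this state is $c_t$, and later it is the content of layer $B$. All these updates are assignments, since each depends only on the counter and at most two other atoms.

What is fed in at step $t$ reaches layer $B$ after step $t+B-1$ and is read again at step $t+B$. For $1\le b\le B$, let $\Delta^b$ consist of the source operators named in steps $b,b+B,b+2B,\dots$, and put $e_b=\theta_{\Delta^b}(c_b)$. At any time, $e_b$ can be computed from the target state in polynomial time. If $\Delta^b$ is empty, then $e_b=c_b$. Otherwise the counter tells us which layer holds the latest computation of $\Delta^b$, and we finish evaluating the circuit from there.

Call a target state *coherent* if $e_b=c_{b+1}$ for all $b<B$. The predicate "incoherent, or $e_B$ has no error" can be written as $\forall u\,D$. For each literal $l$, the predicate "incoherent, or $e_B\models l$" can be written as $\forall u\,D_l$. The atoms $u$ are unknown and never changed. A final operator sets $g$ if a term of $D$ is true, sets $g_l$ if a term of $D_l$ is true, and deletes an atom that all operators require. The atoms $g,g_l$ and the gate atoms are initially false, and the goal is $\{g\}\cup\{g_l\mid l\in\mathbf G\}$.

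Fix a sequence $\hat o_1,\dots,\hat o_T$. For each $s\models\mathbf I$, exactly one choice of $c_2,\dots,c_B$ leads to a coherent state. For this choice, $e_B$ is the result of applying the concatenation $\Delta^1\cdots\Delta^B$ to $s$. Hence the sequence, followed by the final operator, is a target plan iff $\Delta^1\cdots\Delta^B$ is a source plan. Every source plan of length $T$ arises in this way, because it can be cut into consecutive segments of the required lengths.

To remove negative conditions, add for every atom $q$ an initially true atom $\tilde q$. A mandatory first operator has the rules $q\Rightarrow\neg\tilde q$. In all other operators, $\tilde q$ replaces the condition $\neg q$, and every effect on $q$ is accompanied by the opposite effect on $\tilde q$. ■

Combining these theorems with Nebel's Theorem 14, which states that $\mathcal S_{\mathcal{BI}}\not\preceq^p\mathcal S_{\mathcal{BC}}$ unless $\Sigma_3^p=\Pi_3^p$, we obtain the following.

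**Corollary 5** *$\mathcal S_{\mathcal B}$, $\mathcal S_{\mathcal{BC}}$ and $\mathcal S_{\mathcal{BI}}$ are polynomial-time compilable to $\mathcal S^{\rm lib}_{\mathcal{LIC}}$ and to $\mathcal S^{\rm con}_{\mathcal{IC}}$ preserving plan size exactly. Unless $\Sigma_3^p=\Pi_3^p$, neither of these two formalisms is compilable to $\mathcal S_{\mathcal{BC}}$ preserving plan size polynomially.*

## 5. The Limits of Compilation under the Liberal Semantics

### 5.1 Conditional Effects over Partial States Cannot be Compiled Away

The liberal semantics admits fewer plans than the conformant one. Nevertheless, its plans are harder to check, even if all conditions are atoms. We turn this into a separation with the advice technique of Kautz and Selman (1992).

**Theorem 6** *Unless $\Sigma_4^p=\Pi_4^p$, no scheme that preserves plan size polynomially compiles $\mathcal S^{\rm lib}_{\mathcal{IC}}$ to any of the twelve formalisms under the strict, forgetting, or conformant semantics.*

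**Proof.** We encode formulae $\forall y\,\exists w\,\psi$, where $|y|=|w|=n$ and $\psi$ is in 3CNF, using a domain structure that depends only on $n$. It has atoms $v^+,v^-$ for each variable $v$, atoms $z_C,a_C,c_C$ for each possible clause $C$, and atoms $e,g,h$. The only operator has precondition $h$ and the following rules:

- $\{a_C,z_C\}\Rightarrow c_C$;
- $\{a_C,v^+\}\Rightarrow c_C$ if $v\in C$, and $\{a_C,v^-\}\Rightarrow c_C$ if $\neg v\in C$;
- $\{v^+,v^-\}\Rightarrow e$ for each variable $v$;
- unconditional effects that set $g$ and delete $h$, all $a_C$, and all atoms in $y^-,w^+,w^-$.

Initially $h$ is true, $g$ and all $c_C$ are false, and $z_C$ is true iff $C\notin\psi$. The other atoms are unknown. The goal is $g$, so a plan exists iff the operator is legal initially.

The non-constant atoms of the image are exactly $y^+$, $e$ and the $c_C$, as one sees by making all unknown atoms false or all true. So the operator is legal iff all combinations of their values occur.

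If the quantified formula is true, any combination can be produced. We choose a suitable $w$ for the desired $y$, put $v^+=v$ and $v^-=\neg v$, and give $a_C$ and $e$ the values desired for $c_C$ and $e$. Conversely, consider a preimage of the combination with $y^+=\alpha$, $e$ false and all $c_C$ true. In it, no variable has both of its atoms true. The assignment $v=v^+$ therefore satisfies $\psi$ and extends $\alpha$.

In each of the target formalisms, the existence of a plan of polynomial length is in $\Sigma_2^p$, since a guessed plan can be validated with an NP oracle. A scheme would thus give $\Pi_2^p\subseteq\Sigma_2^p/\text{poly}$, with the values of $f_\xi,f_i,f_g$ as advice. This implies $\Sigma_4^p=\Pi_4^p$ (Yap, 1983). ■

In particular, under this assumption $\mathcal S^{\rm lib}_{\mathcal{BIC}}\not\preceq^p\mathcal S_{\mathcal{BI}}$, contrary to conjecture 3.

### 5.2 Constant-Depth Circuits

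The remaining lower bounds are unconditional. Fix a scheme, and consider source domain structures of size at most $N$. A circuit with unbounded fan-in is **small** if it has constant depth and size polynomial in $N$. The constants may depend on the scheme.

For a compiled operator with literal conditions, small circuits compute $\theta_o$ and decide whether it is defined. Small circuits also compute the codes of the compiled initial and goal specifications from those of the source, because by modularity each output bit is a disjunction over the source atoms.

A **$p$-random restriction** $\rho$ leaves each variable free with probability $p$ and otherwise sets it uniformly at random, independently of the other variables. Let $DT$ denote decision-tree depth. A $t$-DNF or $t$-CNF has at most $t$ literals per term or clause, and a function with $DT\le t$ has both forms. We use three known facts.

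**(C1)** For a $t$-DNF $f$, $\Pr[DT(f|_\rho)\ge s]\le(5pt)^s$ (Håstad, 1986).

**(C2)** There is $\lambda=\log^{O(1)}N$ such that $\Pr[DT(f|_\rho)\ge s]\le(p\lambda)^s$ for every small circuit $f$ (Håstad, 2014; Rossman, 2019; see Harsha, Molli, & Shankar, 2023, Theorem 1.1).

**(C3)** The correlation of a small circuit with the parity of $n$ bits is $O(2^{-n/\log^{O(1)}N})$ (Håstad, 2014; see Harsha et al., 2023, Corollary 1.2).

### 5.3 Literals Cannot be Compiled Away

Negative conditions are usually removed by keeping a complementary copy of each atom. For an unknown atom, this does not give a cube. We will show that there is no other way either. Since legality in $\mathcal S^{\rm lib}_{\mathcal{IC}}$ is $\Pi_2^p$-hard, we cannot simulate target plans by small circuits, as Nebel does. However, the *result* of a step is easy to compute once we know that the step is legal.

**Lemma 7** *For a compiled operator whose conditions are atoms, there is a small circuit that maps the code of $S$ to the code of the liberal result whenever the operator is legal in $S$.*

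**Proof.** Let $s^0$ and $s^1$ be the least and the greatest model of $S$. Fix an atom $q$, and let $\alpha$ and $\delta$ be the monotone DNFs under which $q$ is added and deleted. By legality, they are not both true in $s^1$.

If $\delta$ is false in $s^1$, it is false on all of $Mod(S)$. The new value of $q$ is then the monotone function $q\vee\alpha$, whose extreme values are taken at $s^0$ and $s^1$. Otherwise $\alpha$ is false on all of $Mod(S)$, and the new value is $q\wedge\neg\delta$. This is false at $s^1$, and if it is true anywhere, it is true at the least model containing $q$.

So the status of $q$ in the result is determined by evaluating $\theta_o$ on at most three models, each of which can be read off the code of $S$. ■

We now treat the choice of a legal target plan as a small amount of free help, in the spirit of Cai (1990).

**Theorem 8** *$\mathcal S_{\mathcal{BC}}\not\preceq^c\mathcal S^{\rm lib}_{\mathcal{IC}}$.*

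**Proof.** Assume that a scheme exists. Let $x$ consist of $k=O(\log n)$ blocks of $n$ atoms, and let $F_j(x)$ be the parity of block $j$, written as a formula of size $O(n^2)$. The only source operator has the rules $\top\Rightarrow g$ and $F_j\Rightarrow y_j$ for $j\le k$. Initially $x$ has given values and the other atoms are false. The goal requires $g$ and prescribes a value $\beta\in\{0,1\}^k$ for $y$. There is a plan iff $\beta=F(x)$, and then there is one with a single step.

For large $n$, the domain structure has size at most $N=n^3$. One-step plans are compiled to plans of bounded length, so there are at most $n^a$ candidate sequences $\Delta$, where $a$ depends only on the scheme. Put $k=\lceil(a+1)\log_2n\rceil$.

By Lemma 7, for each candidate there is a small circuit $C_\Delta(x,\beta)$ that decides whether $\Delta$ is a target plan, provided that $\Delta$ is legal for $x$. Legality does not depend on $\beta$. For every $x$, some candidate is a plan for $\beta=F(x)$, and this candidate cannot be a plan for any other $\beta$. Let $H_\Delta(x)$ be the bitwise disjunction of all $\beta$ with $C_\Delta(x,\beta)=1$. This is a small circuit, and for some $\Delta$ the circuit $H=H_\Delta$ agrees with $F$ on a fraction of at least $n^{-a}$ of the inputs.

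On the other hand,

$$\Pr_x[H(x)=F(x)]=2^{-k}\sum_{J\subseteq\{1,\dots,k\}}\mathbb E_x\Big[(-1)^{\sum_{j\in J}(H_j(x)+F_j(x))}\Big].$$

The parity of $O(\log n)$ outputs of a small circuit is computed by a small circuit. By (C3), applied to one block in $J$ with the other blocks fixed, each summand with $J\ne\emptyset$ is $n^{-\omega(1)}$. The probability is thus at most $n^{-a-1}+n^{-\omega(1)}$, a contradiction. ■

By Corollary 5 and transitivity, this separates literals from atoms.

**Corollary 9** *$\mathcal S^{\rm lib}_{\mathcal{LIC}}\not\preceq^c\mathcal S^{\rm lib}_{\mathcal{IC}}$.*

## 6. The Number of Unknown Atoms

Consider a scheme from $\mathcal S_{\mathcal B}$ to $\mathcal S_{\mathcal{LIC}}$. All source states are complete, so every unknown atom is introduced by the scheme. The **ignorance** $r(N)$ of the scheme is the largest number of unknown atoms in a compiled initial specification, taken over all source instances whose domain structure has size at most $N$. Nebel's Theorem 18 excludes $r=0$ for linear plan growth. We now determine how far this can be improved. Since the choice of connectives affects the size of formulae, we also consider sources in which $\leftrightarrow$ is admitted.

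### 6.1 Upper Bounds

Without conditional effects, the successor state does not depend on any formula. Preconditions can therefore be evaluated with a delay, using known atoms only. Unknown atoms are needed just once, for the checks that are still pending at the end.

**Theorem 10** *Even if $\leftrightarrow$ is admitted, $\mathcal S_{\mathcal B}$ can be compiled in polynomial time, with one additional plan step, to $\mathcal S^{\rm con}_{\mathcal{LIC}}$ with ignorance $O(N)$ and to $\mathcal S^{\rm lib}_{\mathcal{LIC}}$ with ignorance $O(\sqrt N)$.*

**Proof.** Let $\Phi=\bigwedge_{o}(\neg h_o\vee pre(o))$, where the $h_o$ are new variables. This formula has size $O(N)$. The *record* of a step consists of the state before the step and of the values $h_o$, of which only the one for the operator used is true. The precondition of the step holds iff its record satisfies $\Phi$. The *blank* record, in which everything is false, satisfies $\Phi$.

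Let $H$ exceed the height of the parse tree of $\Phi$ by one. The target has the source atoms, an initially false atom $g$, and atoms $v_{\psi,j}$ for all subformulae $\psi$ and all $1\le j\le H$. Initially $v_{\psi,j}$ is the value of $\psi$ on the blank record.

The operator $\hat o$ has the precondition $\{v_{\Phi,H},\neg g\}$ and the effects of $o$. It also writes its record into the atoms $v_{x,1}$ and performs the assignments

$$v_{x,j+1}:=v_{x,j},\qquad v_{\neg\psi,j+1}:=\neg v_{\psi,j},\qquad v_{\psi*\chi,j+1}:=v_{\psi,j}*v_{\chi,j}$$

for all variables $x$, all compound subformulae, and all $j<H$. By induction, if $j$ exceeds the height of $\psi$, then $v_{\psi,j}$ is the value of $\psi$ on the $j$th most recent record, or on the blank record if there is none. So every record is checked before it is shifted out.

A final operator requires $\neg g$, sets $g$, and checks that the $H$ stored records satisfy $\Phi$. The translations are the identity, and $g$ is added to the goal. It remains to implement the check. Indices are written in binary below, with surplus bit patterns denoting the first index.

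In the conformant case, the unknown atoms hold an index $j\le H$ and one bit for each subformula. Consider the statement "on record $j$, some bit disagrees with the bits of its children or with the record, or the bit of $\Phi$ is true." It has a DNF of polynomial size, and it holds for all values of the unknown atoms iff all records satisfy $\Phi$. We let its terms set an additional, initially false goal atom.

In the liberal case, we cut the parse tree into $O(\sqrt N)$ connected pieces with at most $d=O(\sqrt N)$ nodes each, as in the usual depth reduction for formulae (Klawe, Paul, Pippenger, & Yannakakis, 1984). To do so, we repeatedly detach a lowest subtree with at least $\sqrt N$ nodes.

Let $y$ consist of an index $j\le H$ and a claimed value for the root of each piece. Let $w$ consist of the index of a piece $\pi$ and $d$ bits for its nodes. We define $D_1,\dots,D_{d+1}$ to be true whenever the claimed value of $\Phi$ is true. Otherwise:

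- For $i\le d$, $D_i$ says that the $i$th node of $\pi$, if there is one, is evaluated correctly in $w$. Leaves are read from record $j$, children inside $\pi$ from $w$, and children outside $\pi$ from the claims.
- $D_{d+1}$ says that the value of the root of $\pi$ in $w$ differs from the claim.

For fixed $j$ and $\pi$, each $D_i$ depends on a bounded number of atoms. So it has a DNF of polynomial size.

If record $j$ falsifies $\Phi$, then no $w$ satisfies all $D_i$ when the claims are correct. If record $j$ satisfies $\Phi$ and $y$ claims the opposite, take a lowest piece with a wrong claim. Evaluating this piece gives a suitable $w$. Hence $\forall y\,\exists w\bigwedge_iD_i$ holds iff all records satisfy $\Phi$. The test of Lemma 2(a) needs $O(\sqrt N)$ unknown atoms. ■

### 6.2 Lower Bounds

A target with $r$ unknown atoms can quantify over exponentially many small circuits, so a bound on the size of constant-depth circuits is not enough. We use (C2) to simplify all of these circuits at once.

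Fix a scheme from $\mathcal S_{\mathcal B}$ to $\mathcal S^{\rm con}_{\mathcal{LIC}}$ or $\mathcal S^{\rm lib}_{\mathcal{LIC}}$ that preserves plan size linearly, and let $r=\max(1,r(N))$. For a formula $\varphi(x)$, let $\Xi_\varphi$ have a single operator with precondition $\varphi$ and effect $g$.

**Lemma 11** *There are $K=N^{O(1)}$, $t=O(r\log N)$ and $p$, depending only on the scheme and on $N$, with the following property. If $\Xi_\varphi$ has size at most $N$, then with probability at least $0.8$ a $p$-random restriction turns $\varphi$ into a disjunction of at most $K$ many $t$-CNFs. Here $1/p=\log^{O(1)}N$ in the conformant case and $1/p=t\log^{O(1)}N$ in the liberal case.*

**Proof.** Consider the instances in which $x$ has given values, $g$ is false, and the goal is $g$. The compiled instance has a plan iff $\varphi(x)$ is true. In that case it has a plan among $K=N^{O(1)}$ fixed sequences $\Delta$ of bounded length.

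For a set $W$ of at most $r$ target atoms, let $s_W(x)$ be the completion of the compiled initial specification in which an unknown atom is true iff it belongs to $W$. There are $2^{O(r\log N)}$ such sets. If the specification is consistent, the states $s_W(x)$ are exactly its models. Each $s_W$ is computed by a small circuit.

Let $C_{\Delta,W}(x)$ say that the specification is consistent and that $\theta_\Delta(s_W(x))$ is defined and satisfies the goal. In the conformant case,

$$\varphi=\bigvee_\Delta\bigwedge_WC_{\Delta,W}.$$

In the liberal case, the exchange property gives

$$\varphi=\bigvee_\Delta\ \bigwedge_{W,W',j,q}\ \bigvee_{W''}C_{\Delta,W,W',j,q,W''}.$$

Here the inner circuit says that $C_{\Delta,W}$ holds and that $\theta_{\Delta_j}(s_{W''})$ arises from $\theta_{\Delta_j}(s_W)$ by giving $q$ its value in $\theta_{\Delta_j}(s_{W'})$.

All these circuits are small. Choose $t=O(r\log N)$ such that there are at most $2^t/10$ of them, and apply a restriction with $p_1=1/(2\lambda)$. By (C2) and the union bound, with probability at least $0.9$ all of them have $DT<t$. In the conformant case, each conjunction is now a $t$-CNF, and we put $p=p_1$.

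In the liberal case, each inner disjunction is now a $t$-DNF. Apply a second restriction with $p_2=1/(10t)$. By (C1), with probability at least $0.9$ all these DNFs have $DT<t$, so that each conjunction is a $t$-CNF. The two restrictions compose to a $p$-random restriction with $p=p_1p_2$. ■

The next lemma is a version of a counting argument of Håstad, Jukna, and Pudlák (1995).

**Lemma 12** *If $\bigwedge_{i\le k}\bigvee_{j\le s}y_{ij}$ is a disjunction of $K$ many $t$-CNFs, then $Kt^k\ge s^k$.*

**Proof.** Identify assignments with their sets of true variables. The function has $s^k$ models of size $k$ and no smaller ones. Let $F$ be one of the CNFs. Any set $Y$ with $|Y|<k$ falsifies a clause of $F$. Every model of $F$ that contains $Y$ must contain one of the at most $t$ positive variables of this clause, and none of these is in $Y$. Starting from $\emptyset$ and branching $k$ times, we see that $F$ has at most $t^k$ models of size $k$. ■

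We write $\widetilde\Omega$ for a lower bound that holds up to a factor $\log^{O(1)}N$, where the exponent may depend on the scheme.

**Theorem 13** *Consider a scheme from $\mathcal S_{\mathcal B}$ that preserves plan size linearly. No bound on its running time is assumed.*

*(a) If the target is $\mathcal S^{\rm con}_{\mathcal{LIC}}$, its ignorance is $\widetilde\Omega(N)$.*

*(b) If the target is $\mathcal S^{\rm lib}_{\mathcal{LIC}}$, its ignorance is $\widetilde\Omega(N^{1/3})$. If $\leftrightarrow$ is admitted in the source, its ignorance is $\widetilde\Omega(\sqrt N)$.*

**Proof.** Let $N$ be large, and take $K,t,p$ from Lemma 11. Put $k=\lceil\log_2K\rceil+1$ and $m=\lceil(2/p)\ln N\rceil$, and let

$$\varphi=\bigwedge_{i\le k}\ \bigvee_{j\le2t}\ (x_{ij1}\oplus\dots\oplus x_{ijm}).$$

Suppose that $\Xi_\varphi$ has size at most $N$. Then there are at most $N$ parity blocks. The probability that a $p$-random restriction leaves no free variable in some block is at most $Ne^{-pm}\le1/N$. So there is a restriction as in Lemma 11 that leaves a free variable in every block.

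Fix all but one free variable in each block, and rename literals where necessary. We obtain $\bigwedge_{i\le k}\bigvee_{j\le2t}y_{ij}$ as a disjunction of at most $K$ many $t$-CNFs. Lemma 12 gives $K\ge2^k$, which contradicts the choice of $k$.

Hence the size of $\Xi_\varphi$ exceeds $N$. This size is $O(ktm^2)$ over $\wedge,\vee,\neg$, and it is $O(ktm)$ if $\leftrightarrow$ is admitted. Recall that $k=O(\log N)$ and $t=O(r\log N)$. In the conformant case $m=\log^{O(1)}N$, so $N\le r\log^{O(1)}N$. In the liberal case $m=t\log^{O(1)}N$, so $N\le r^3\log^{O(1)}N$, and $N\le r^2\log^{O(1)}N$ with $\leftrightarrow$. ■

## 7. Summary and Discussion

We asked how far the impossibility of compiling Boolean formulae into conditional effects extends to partial states. For Boolean preconditions, a target with literal conditions, and linear plan growth, the number of unknown atoms required is as follows, up to polylogarithmic factors.

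- Under the strict and the forgetting semantics, no number suffices.
- Under the conformant semantics, $N$ are necessary and sufficient.
- Under the liberal semantics, $\sqrt N$ are sufficient. They are also necessary if $\leftrightarrow$ is admitted, and $N^{1/3}$ are necessary in any case.

With a polynomial number of unknown atoms, the last two semantics can dispense with Boolean formulae altogether, in effect conditions as well as in preconditions. Nebel's separations between formalisms with complete states are not affected by any of this.

Our schemes are statements about expressiveness, and we do not claim that they make planning easier. The scheme of Theorem 3 asks the planner to guess intermediate specifications, and the scheme of Theorem 4 permutes the steps of the plan. In both cases, however, the source plan can be read off the target plan directly.

Two questions about the liberal semantics remain open. The first is the exact exponent in Theorem 13(b) for formulae over $\wedge,\vee,\neg$. The second is whether Corollary 9 extends to polynomial plan growth. A single step of $\mathcal S^{\rm lib}_{\mathcal{IC}}$ can already perform a $\Pi_2^p$ test, but it uses up unknown atoms in doing so. A proof of this stronger separation may therefore have to consider long plans, whereas all lower bounds in this paper use source plans with one step.
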